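# Variance Reduction without Full Gradients Needs an Unpredictable Reference Point: Tight Bounds under Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling allows SVRG to replace the full gradient by the average of the previous epoch's stochastic gradients. Medyakov et al. (2025) proved that this method needs $O(nL\Delta/\varepsilon^2)$ oracle calls on non-convex sums. They asked whether more frequent or adaptive updates of its reference point can improve this rate. We answer with matching bounds.

If the reference points come from $k$ prescribed positions per epoch, then $\Omega(nL\Delta/(k\varepsilon^2))$ calls are necessary, however the choice among them is made. The hard function has two variables and identical components, so no ordering or mini-batching helps. For $\delta$-similar components in a worst-case order, the exact complexity is $\Theta(n(L/k+\delta)\Delta/\varepsilon^2)$, and a deterministic adaptive rule with $O(d)$ memory attains it. Random reference points exhibit a sharp threshold. On identical components, sampling from an interior window longer than a quarter of the epoch removes the factor $n$, while a shorter window retains it.

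## 1 INTRODUCTION

Training a model on $n$ data points leads to the problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big].\tag{1}$$

In epoch $s$, a shuffling method visits the components in the order of a permutation $\pi_s^0,\dots,\pi_s^{n-1}$. This permutation can be redrawn in every epoch (Random Reshuffle, RR), drawn once (Shuffle Once, SO), or fixed (cyclic order).

**SVRG without full gradients.** SVRG (Johnson and Zhang, 2013) corrects stochastic gradients using the full gradient at a reference point. Under shuffling, an average accumulated during the previous epoch can replace that gradient:

$$\begin{aligned}
u_s^t&=\nabla f_{\pi_s^t}(x_s^t)-\nabla f_{\pi_s^t}(\omega_s^t)+v_s, & x_s^{t+1}&=x_s^t-\gamma u_s^t,\\
v_{s+1}&=\frac1n\sum_{t=0}^{n-1}\nabla f_{\pi_s^t}(x_s^t), & x_{s+1}^0&=x_s^n.
\end{aligned}\tag{2}$$

No Full Grad SVRG (Medyakov et al., 2025) is the case $\omega_s^t=x_s^0$. Its first pass does not move and accumulates the initial gradient. We number the epochs after that pass, so $v_0=\nabla f(x_0^0)$. The stepsize is constant, as in their analysis. This matters, because an epoch with zero stepsize is a full gradient computation.

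**The reference point.** Unlike in SVRG, the vector $v_s$ is not attached to any point, so the reference point becomes a free design choice. Medyakov et al. compare the last iterate with the epoch average, choose the former, and prove convergence for $\gamma\le 1/(20nL)$. They leave more frequent and adaptive updates as an open question (their Section 5.2).

We show that both choices have the same weakness. The objective can use one coordinate as a clock and present an atypical gradient exactly when a reference point is due. The method then moves uphill in the other coordinate.

## 2 BRIEF LITERATURE REVIEW

**No full gradient methods.** Recursion (2) with the last iterate appears in Ying et al. (2020) as AVRG. Beznosikov and Takáč (2021) analyze a SARAH counterpart under Hessian similarity. Medyakov et al. (2025) obtain the complexity of gradient descent for every order. Related shuffling methods that compute full or large-batch gradients are studied by Malinovsky et al. (2023) and Nguyen et al. (2025). We know of no earlier lower bound over the choice of reference points in (2).

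**Shuffling methods.** Safran and Shamir (2020) and Cha et al. (2023) prove lower bounds for shuffled SGD. Liu (2026) shows that convex SGD with RR does not need $\gamma=O(1/(nL))$. See Emmanouilidis (2027) for a survey. With unrestricted access to the components, the non-convex complexity is $\Theta(n+\sqrt nL\Delta/\varepsilon^2)$ (Peng et al., 2026). Our lower bounds can exceed this because they concern a restricted family of methods.

**Borrowed tools.** Random snapshots go back to Johnson and Zhang (2013). Building a function around a prescribed bad trajectory is an established idea (Drori and Shamir, 2020; Goujaud et al., 2023). Here one function must work for every decision of the reference rule. Proposition 1 is not a new construction. It splits the chain of Carmon et al. (2020) as in distributed lower bounds (Arjevani and Shamir, 2015; Patel et al., 2022).

**Table 1.** Oracle calls, up to constants and the cost of one pass. The third column is multiplied by $\Delta/\varepsilon^2$ and the fourth by $\log(\Delta/\varepsilon)$. Width is defined in Section 5.1.

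| Result | Order | Non-convex | Linear rate |
|---|---|---|---|
| Ying et al. (2020) | RR | – | $nL^2/\mu^2$ |
| Beznosikov and Takáč (2021) | any | – | $n(L+n\delta)/\mu$ |
| Medyakov et al. (2025) | any | $nL$ | $nL/\mu$ |
| **Upper bound, width $k$** (Theorems 1, 2) | any | $n(L/k+\delta)$ | $n+n(L/k+\delta)/\mu$ |
| **Upper bound without similarity**, $n\gg k^3d$ (Theorem 3) | RR, SO | $nL/k$ | – |
| **Lower bound, width $k$** (Theorem 5) | every | $nL/k$ | $nL/(k\mu)$, under Assumption 2(b) |
| Lower bound (Proposition 1) | cyclic | $n\delta$ | – |

## 3 CONTRIBUTIONS

- **A lower bound for all reference rules.** Using $k$ positions per epoch improves the rate by at most a factor $O(k)$. In particular, the non-convex bound of Medyakov et al. is tight for the last iterate and for every fixed weighted average of an epoch.
- **A matching adaptive rule.** A greedy rule attains this limit without additional gradient calls. For $k=n$ its complexity is $O(n+(L+n\delta)\Delta/\varepsilon^2)$. Under RR or SO with $n\gg k^3d$, a mini-batch version gains the factor $k$ without any similarity assumption.
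- **A sharp threshold.** Large steps are safe if the squared deviation of the selected direction from the mean is at most $\lambda<4$ times the variance. The constant $4$ cannot be increased.

## 4 ASSUMPTIONS

**Assumption 1.** Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.**

(a) *Non-convexity:* $f(x_0^0)-f^*\le\Delta$, where $f^*=\inf f$.

(b) *Polyak–Łojasiewicz (PL) condition:* in addition, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

**Assumption 3 (Similarity).** Each $f_i-f$ is $\delta$-smooth.

Strong convexity implies the PL condition, and Medyakov et al. use it only through this condition. Assumption 1 implies Assumption 3 with $\delta=2L$, so we take $0\le\delta\le2L$.

We write $H=\gamma n$ and $T=L\Delta/\varepsilon^2$. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except for dependence on $\lambda$ or $I$ in statements involving those parameters.

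## 5 ALGORITHMS AND CONVERGENCE ANALYSIS

### 5.1 Reference rules

Number the iterates consecutively, $x^{(sn+t)}=x_s^t$. The *date* of a convex combination $\sum_jw_jx^{(j)}$ is $\sum_jw_j\,j/n$.

**Definition 1.** A reference rule has *width $k$* if there is a set $\mathcal T\subset\mathbb R$ with the following properties.

1. Each interval $(s,s+1]$, $s\in\mathbb Z$, contains at most $k$ points of $\mathcal T$.
2. In every run, each $\omega_s^t$ is a convex combination of the iterates computed so far, with date in $\mathcal T$.

The set $\mathcal T$ may depend on $n$, $\gamma$ and the constants of the problem class, but not on the objective. Nothing else is restricted. The rule may be randomized, change the reference point at every step, or know $f$ completely.

The last iterate and the epoch average have width $1$. Refreshing the reference point at $k$ scheduled steps per epoch gives width $k$. So does an adaptive choice among $k$ checkpoints.

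### 5.2 SVRG with a central reference point

For vectors $a=(a^0,\dots,a^{n-1})$, let $\operatorname{mean}(a)$ be their average and let $\operatorname{Var}(a)=\frac1n\sum_t\|a^t-\operatorname{mean}(a)\|^2$.

Fix $1\le k\le n$ and $b=\lceil n/k\rceil$. The *checkpoints* are the multiples of $b$ in $\{0,\dots,n-1\}$. Let $\hat u_s^t=u_s^{b\lfloor t/b\rfloor}$ be the direction at the latest checkpoint.

In this section there is one reference point per epoch: $\omega_0=x_0^0$ and $\omega_{s+1}=x_s^\tau$ for a checkpoint $\tau$. Such a rule has width $k$.

**Definition 2.** The rule is *$\lambda$-central* if, conditionally on the run through the last step of epoch $s$,

$$\mathbb E_\tau\|u_s^\tau-\operatorname{mean}(\hat u_s)\|^2\le\lambda\operatorname{Var}(\hat u_s).$$

Rounding a uniformly random step down to a checkpoint is $1$-central. A deterministic alternative keeps whichever direction is closer to the running mean.

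> **Algorithm 1: Greedy reference point for epoch $s+1$**
>
> Set $a=0$. For $t=0,\dots,n-1$, alongside (2):
>
> 1. If $b$ divides $t$, set $(\hat x,\hat u)=(x_s^t,u_s^t)$.
> 2. Update $a\leftarrow\frac t{t+1}a+\frac1{t+1}\hat u$.
> 3. If $t=0$ or $\|\hat u-a\|<\|u^\circ-a\|$, set $(x^\circ,u^\circ)=(\hat x,\hat u)$.
>
> Return $\omega_{s+1}=x^\circ$.

The rule stores five vectors and evaluates no gradients.

**Lemma 1.** *Algorithm 1 is $3$-central.*

#### 5.2.1 Non-convex setting

Consider the error $e_s=v_s-\nabla f(\omega_s)$. If the components are identical, then

$$e_{s+1}=\operatorname{mean}(u_s)-u_s^\tau .$$

For small steps, the variation of the directions lowers $f$ by about $H\operatorname{Var}(u_s)$ during epoch $s$. The resulting error can raise $f$ by at most about $H\|e_{s+1}\|^2/4$ during the next epoch. This explains the condition $\lambda<4$ below.

**Theorem 1.** *Suppose Assumptions 1, 2(a) and 3 hold. Run (2) with a $\lambda$-central rule, $\lambda<4$, and $\gamma=c/(bL+n\delta)$. For any orders, reaching $\frac1S\sum_{s=1}^S\mathbb E\|\nabla f(\omega_s)\|^2\le\varepsilon^2$ takes*

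$$O\Big(n+n\Big(\frac Lk+\delta\Big)\frac\Delta{\varepsilon^2}\Big)\quad\text{oracle calls.}$$

#### 5.2.2 Strongly convex and PL setting

**Theorem 2.** *If Assumption 2(b) also holds, the same method reaches $\mathbb Ef(x_S^0)-f^*\le\varepsilon\le\Delta/2$ after*

$$O\Big(\Big[n+\frac n\mu\Big(\frac Lk+\delta\Big)\Big]\log\frac\Delta\varepsilon\Big)\quad\text{oracle calls.}$$

### 5.3 Random orders without similarity

Large random batches are approximately similar even when the components are not. Suppose $k$ divides $n$, and cut each permutation into $k$ equal batches. Apply (2) and Algorithm 1 to the $k$ batch averages, with every step a checkpoint.

**Theorem 3.** *Suppose Assumptions 1 and 2(a) hold. Let $T\ge k$, $\beta\in(0,1)$ and $n\ge Ck^3d\log(2T/\beta)$. Under RR or SO, with $\gamma=c/L$, this method reaches $\frac1S\sum_{s=1}^S\|\nabla f(\omega_s)\|^2\le\varepsilon^2$ with probability at least $1-\beta$ after $O(nL\Delta/(k\varepsilon^2))$ oracle calls.*

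The proofs for this section are in Appendix B.

## 6 LOWER BOUNDS

Our main example shows that no rule of width $k$ tolerates steps much larger than $k/(nL)$.

**Theorem 4 (A planar trap).** *Let $n\ge800k$ and $\gamma,\Delta>0$, and fix a rule of width $k$. There is a function $f:\mathbb R^2\to\mathbb R$ that is $Ck/H$-smooth, satisfies the PL condition with $\mu=c/H$, and has $f(0)-f^*=\Delta$, with the following property. If $f_1=\dots=f_n=f$ and $x_0^0=0$, then every point $x$ in the convex hull of the infinite trajectory of (2) satisfies*

$$\|\nabla f(x)\|^2\ge c\Delta/H,\qquad f(x)-f^*\ge c\Delta .$$

Smaller steps are slow on a quadratic, which yields the complexity bound.

**Theorem 5 (Lower bound).** *Fix $0<\gamma\le2/L$ and a rule of width $k$. Each claim below holds in every run on some problem with identical $L$-smooth components and $d\le2$.*

*(a) Under Assumption 2(a) with $T\ge Cn$, no convex combination of the first $c\,\dfrac{nL\Delta}{k\varepsilon^2}$ iterates is $\varepsilon$-stationary.*

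*(b) Under Assumption 2(b) with $L/\mu\ge Cn$ and $\varepsilon\le c\Delta$, no convex combination of the first $c\,\dfrac{nL}{k\mu}\log\dfrac\Delta\varepsilon$ iterates has $f-f^*\le\varepsilon$.*

Mini-batching only replaces $n$ by the number of batches, so (a) forces $\Omega(T/k)$ epochs for every batch size. Hence Theorem 3 is tight among rules of width $k$ when $d\ge2$ and $T\ge Cn$. Likewise, Theorem 2 is tight for PL functions when $\delta=O(L/k)$ and $L/\mu\ge Cn$.

The term $n\delta$ is due to the order of the data.

**Proposition 1.** *Let $n\ge2$ and $\delta\Delta/\varepsilon^2\ge C$. Consider methods that start at $0$, visit the components cyclically, and query and output only points in the span of the observed gradients. On some problem satisfying Assumptions 1, 2(a) and 3, every such method needs $\Omega(\delta\Delta/\varepsilon^2)$ epochs to find an $\varepsilon$-stationary point.*

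Theorem 1, Theorem 5(a) and Proposition 1 together give the following.

**Corollary 1 (Optimality).** *Let $n\ge2$, $1\le k\le n$ and $T\ge Cn$. For the best rule of width $k$ and the best $\gamma\le2/L$, the non-convex oracle complexity of (2), in the worst case over problems and orders, is*

$$\Theta\Big(n\Big(\frac Lk+\delta\Big)\frac\Delta{\varepsilon^2}\Big).$$

Large width alone does not guarantee fast convergence. For a closed interval $I\subset(0,1)$ of length $|I|>0$, the *window rule* draws $\omega_{s+1}$ uniformly from the iterates $x_s^t$ with $t/n\in I$. It uses about $|I|n$ positions per epoch.

**Theorem 6 (The one-quarter threshold).** *Consider the window rule on identical components under Assumptions 1 and 2(a), with $n\ge C$ and $T\ge Cn$.*

*(a) If $|I|>1/4$, the stepsize $\gamma=c/L$ gives complexity $O(L\Delta/\varepsilon^2)$.*

*(b) If $|I|<1/4$, then for every $\gamma\le2/L$ there is a problem on which, in every run, none of the first $cnL\Delta/\varepsilon^2$ iterates is $\varepsilon$-stationary.*

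With $k=n$, the window rule is $\lambda$-central for $\lambda=n/(|I|n-1)$. Theorem 1 therefore fails for every $\lambda>4$. The proofs are in Appendix C.

## 7 CONCLUSION

Better reference points do improve SVRG without full gradients. A choice among $k$ positions per epoch is worth a factor of order $k$, until the dissimilarity of the components dominates. A simple greedy rule attains this limit.

Several cases remain open. Our hard PL function is not convex, so we do not determine the dependence on $k$ under strong convexity. The complexity lower bounds concern constant steps $\gamma\le2/L$, with $T$ or $L/\mu$ at least of order $n$. Theorem 6 does not cover $|I|=1/4$ or windows that touch an end of the epoch.

## A GENERAL INEQUALITIES

We use the following standard facts.

- **(Lip)** An $L$-smooth function satisfies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.
- **(Young)** For $a>0$, $\langle x,y\rangle\le a\|x\|^2+\|y\|^2/(4a)$.
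- **(Var)** Both $\operatorname{mean}(\cdot)$ and $\sqrt{\operatorname{Var}(\cdot)}$ are $1$-Lipschitz for the norm $(\frac1n\sum_t\|a^t\|^2)^{1/2}$.
- **(Hoeffding, 1963)** Draw $m$ numbers without replacement from a population in $[-B,B]$. Their mean exceeds the population mean by more than $aB$ with probability at most $e^{-ma^2/8}$.
- **(Net)** A ball or sphere of radius $r$ in $\mathbb R^d$ has an $a$-net of size at most $(1+2r/a)^d$. If $\mathcal N$ is a $\frac12$-net of the unit sphere, then $\|x\|\le2\max_{w\in\mathcal N}\langle w,x\rangle$.

## B SVRG WITH A CENTRAL REFERENCE POINT

### B.1 Proof of Lemma 1

Let $a_1,\dots,a_n$ be the successive values of $\hat u$. Let $m_t$ be the mean of the first $t$ values, and put $M_t=\sum_{i\le t}\|a_i-m_t\|^2$. Let $d_t$ be the distance from $u^\circ$ to $m_t$ after $t$ values. Thus $d_1=M_1=0$.

Put $r=\|a_{t+1}-m_{t+1}\|$. Then $\|m_{t+1}-m_t\|=r/t$, and the recurrence of Welford (1962) reads $M_{t+1}-M_t=\frac{t+1}tr^2$. The greedy choice gives $d_{t+1}\le\min\{r,\,d_t+r/t\}$. Hence

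$$(t+1)d_{t+1}^2-td_t^2\le d_{t+1}^2+2t\,d_{t+1}(d_{t+1}-d_t)\le3r^2\le3(M_{t+1}-M_t).$$

Summing over $t$ gives $d_n^2\le3M_n/n$. ∎

### B.2 Non-convex setting: proof of Theorem 1

To prepare for Theorem 3, we treat a slightly more general recursion. Replace $\nabla f_{\pi_s^t}$ in (2) by $\nabla f+D_s^t$, where the vector fields $D_s^t$ satisfy

$$\sum_tD_s^t=0,\qquad\|D_s^t(x)-D_s^t(y)\|\le\delta\|x-y\|+\zeta.\tag{3}$$

Assumption 3 gives (3) with $\zeta=0$.

We may assume $1\le\lambda<4$. Choose $\alpha\in\big(\frac1{2\sqrt\lambda},\frac1\lambda\big)$ and set

$$\rho=\min\Big\{1-\alpha\lambda,\ \alpha-\frac1{4\alpha\lambda}\Big\}\in(0,1),\qquad\theta=\frac\rho{624},\qquad\gamma=\frac\theta{bL+n\delta}.$$

Write $\bar u_s=\operatorname{mean}(u_s)$ and $E_s=\frac1n\sum_t\|u_s^t\|^2$, with $E_{-1}=0$. Put $R_s=\sqrt{E_s}+\sqrt{E_{s-1}}+\zeta/\theta$.

**Lemma 2.** *For every epoch,*

$$f(x_{s+1}^0)-f(x_s^0)\le H\big(-E_s+\langle e_s,\bar u_s\rangle+2\theta R_s^2\big),\tag{4}$$

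$$\mathbb E_\tau\|e_{s+1}\|^2\le\lambda\operatorname{Var}(u_s)+50\theta R_s^2.\tag{5}$$

*Proof.* Let $\xi_s^t=D_s^t(x_s^t)-D_s^t(\omega_s)$. Since $\|x_s^t-\omega_s\|\le H(\sqrt{E_s}+\sqrt{E_{s-1}})$ and $H\delta\le\theta$, we have

$$u_s^t=\nabla f(x_s^t)+e_s+\xi_s^t,\qquad\|\xi_s^t\|\le\theta R_s.\tag{6}$$

By (Lip), (6) and $\gamma L\le\theta$,

$$f(x_s^{t+1})-f(x_s^t)\le\gamma\Big(-\|u_s^t\|^2+\langle e_s,u_s^t\rangle+\theta R_s\|u_s^t\|+\frac\theta2\|u_s^t\|^2\Big).\tag{7}$$

Summing over $t$ proves (4).

Averaging (2) and using $\sum_tD_s^t=0$ gives $\bar u_s=v_{s+1}+e_s$. Together with (6) at $t=\tau$, this yields

$$e_{s+1}=\bar u_s-u_s^\tau+\xi_s^\tau.\tag{8}$$

By Cauchy–Schwarz within each block of at most $b$ steps,

$$\frac1n\sum_t\|x_s^t-x_s^{b\lfloor t/b\rfloor}\|^2\le\gamma^2b^2E_s .$$

Hence (6) gives

$$\Big(\frac1n\sum_t\|u_s^t-\hat u_s^t\|^2\Big)^{1/2}\le\gamma bL\sqrt{E_s}+2\theta R_s\le3\theta R_s .$$

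Now (8), (Var) and centrality imply

$$(\mathbb E_\tau\|e_{s+1}\|^2)^{1/2}\le\sqrt{\lambda\operatorname{Var}(\hat u_s)}+4\theta R_s\le\sqrt{\lambda\operatorname{Var}(u_s)}+10\theta R_s .$$

Squaring, with $\lambda\operatorname{Var}(u_s)\le4R_s^2$ and $\theta\le1/10$, proves (5). ∎

Define

$$W_s=\mathbb E\Big[f(x_s^0)-f^*+\alpha H\|e_s\|^2+\frac\rho2HE_{s-1}\Big],\qquad\Sigma_s=\mathbb E\big[E_s+E_{s-1}+\|e_s\|^2\big].$$

By (Young) and $E_s=\|\bar u_s\|^2+\operatorname{Var}(u_s)$,

$$-E_s+\langle e_s,\bar u_s\rangle+\alpha\lambda\operatorname{Var}(u_s)\le-(1-\alpha\lambda)E_s+\frac{\|e_s\|^2}{4\alpha\lambda}\le-\rho E_s+(\alpha-\rho)\|e_s\|^2 .$$

Add $\alpha H$ times (5) to (4). Since $\alpha\le1$ and $52\theta R_s^2\le\frac\rho4(E_s+E_{s-1})+C\zeta^2$, we obtain

$$W_{s+1}\le W_s-\frac\rho4H\Sigma_s+CH\zeta^2.\tag{9}$$

We have $W_s\ge0$, and $W_0\le\Delta$ because $e_0=0$. Also $\nabla f(\omega_{s+1})=\bar u_s-e_s-e_{s+1}$, so (5) gives $\mathbb E\|\nabla f(\omega_{s+1})\|^2\le C(\Sigma_s+\zeta^2)$. Summing (9) therefore yields

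$$\frac1S\sum_{s=0}^{S-1}\mathbb E\big[\|\nabla f(\omega_{s+1})\|^2+E_s\big]\le C\Big(\frac\Delta{HS}+\zeta^2\Big).\tag{10}$$

Finally, $1/H\le(2L/k+\delta)/\theta$, and each epoch costs $2n$ oracle calls. Setting $\zeta=0$ proves Theorem 1. ∎

### B.3 PL setting: proof of Theorem 2

Let $\zeta=0$. Sum (7) from step $t$ to the end of the epoch and use $-\|u\|^2+\langle e,u\rangle\le\|e\|^2/4$. This gives

$$f(x_{s+1}^0)\le f(x_s^t)+H\big(\|e_s\|^2/4+2\theta R_s^2\big).$$

Average over $t$, apply the PL condition at $x_s^t$, and bound $\nabla f(x_s^t)$ by (6). Together with (5), this shows that $W_{s+1}\le C(1/\mu+H)\Sigma_s$. Substituting into (9) gives

$$\big(1+c\min\{1,H\mu\}\big)W_{s+1}\le W_s .$$

Thus $O\big((1+1/(H\mu))\log(\Delta/\varepsilon)\big)$ epochs suffice. ∎

### B.4 Proof of Theorem 3

We apply Section B.2 with $k$ steps per epoch, $b=1$, $\lambda=3$ and $\delta=L/k$. Then $\gamma=\theta/(2L)$ and $H=k\gamma$.

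Choose $\zeta=c\varepsilon$ and $S=\lceil CT/k\rceil$ so that the right side of (10) is at most $\varepsilon^2$. Let $\mathcal B$ be the closed ball around $x_0^0$ of radius $HS\varepsilon\le CT\varepsilon/L$. It has a $\zeta/(6L)$-net of size at most $(CT)^d$.

Let $D_s^t$ be the gradient of batch $t$ in epoch $s$, minus $\nabla f$. Each batch is a uniformly random subset of size $n/k$. For fixed $x,y$ and a unit vector $w$, Hoeffding's inequality gives

$$\mathbb P\Big(\langle w,D_s^t(x)-D_s^t(y)\rangle>\frac L{2k}\|x-y\|\Big)\le e^{-n/(8k^3)} .$$

Take a union bound over the $kS\le CT$ batches, all pairs of net points, and a $\frac12$-net of directions. By the assumption on $n$, with probability at least $1-\beta$ every $D_s^t$ is $\delta$-Lipschitz on the net. Each $D_s^t$ is also $2L$-Lipschitz everywhere, so on this event (3) holds throughout $\mathcal B$.

Fix permutations in this event, and let $\Pi$ be the projection onto $\mathcal B$. The fields $D_s^t\circ\Pi$ satisfy (3) globally. The run with these fields is deterministic and obeys (10). Its path has length at most $H\sum_s\sqrt{E_s}\le HS\varepsilon$, so it stays in $\mathcal B$ and coincides with the original run. The cost is $O(nS)=O(nT/k)$. ∎

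## C LOWER BOUNDS

We construct functions $\Phi$ for the stepsize $1/n$ and then rescale. For $r>0$, put

$$f(x)=\frac{r^2}H\,\Phi(x/r).\tag{11}$$

Runs of (2) on $f$ with stepsize $\gamma$ are $r$ times the runs on $\Phi$ with stepsize $1/n$. The smoothness and PL constants are divided by $H$, values are multiplied by $r^2/H$, and gradients by $r/H$.

For a function $g$ on $\mathbb R$, write $\tilde g(z)=n\int_z^{z+1/n}g$. This moving average turns sums over steps into exact integrals:

$$\frac1n\sum_{j=i}^{i'-1}\tilde g(j/n)=\int_{i/n}^{i'/n}g.\tag{12}$$

### C.1 Proof of Theorem 4

**Step 1: a profile that vanishes at all dates.** Cut each interval $(s,s+1]$, $s\in\mathbb Z$, into $20k$ equal half-open cells. Mark exactly $k$ of them, including all those that meet $\mathcal T$.

Fix a smooth bump with values in $[0,1]$, support in $[\frac1{40},\frac{39}{40}]$ and integral $0.9$. Let $\eta$ be zero on the marked cells and a horizontally rescaled copy of this bump on each other cell. Put $h=\tilde\eta$.

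Since $1/n\le1/(800k)$, each bump of $h$ stays within its closed cell and vanishes at the endpoints. We obtain the following properties.

- We have $0\le h\le1$, and $h=h'=0$ on $\mathcal T\cup\mathbb Z$.
- For some $1\le K\le Ck$, we have $|\eta'|,|h'|\le K$ and $|h''|\le K^2$.
- For every integer $s$, $\int_s^{s+1}\eta=\int_s^{s+1}h=m:=0.855$.
- The integral $q:=\int_s^{s+1}\eta h$ does not depend on the integer $s$, and $0\le q\le m$.

Set $A=(\frac54m^2-q)^{-1/2}$. The bounds on $q$ give $1\le A\le5$.

**Step 2: a function with a clock.** Put $b_0=3m/2$ and $b_s=m/2$ for $s\ne0$. Define

$$Y(z)=A\int_0^z\big(\eta(r)-b_{\lfloor r\rfloor}\big)\,dr,\qquad\varphi=K\big(y-Y(z)\big),$$

$$F(y,z)=\frac32mAy-z-\frac AKh(z)\sin\varphi-A\int_0^zh(r)Y'(r)\,dr .$$

Differentiation gives

$$\partial_yF=A\Big(\frac32m-h\cos\varphi\Big),\qquad\partial_zF=-1-\frac AKh'\sin\varphi+AhY'(\cos\varphi-1).$$

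The derivative $Y'$ is bounded and jumps only at integers, where $h=0$. Hence $F$ is continuously differentiable and $\|\nabla F\|\le C$. Between integers we have $|Y''|\le CK$, so all second derivatives of $F$ are bounded there by $CK$. Thus $F$ is $Ck$-smooth. Moreover,

$$\nabla F(Y(z),z)=\Big(\frac32mA-Ah(z),\,-1\Big),\tag{13}$$

$$\nabla F(y,z)=\Big(\frac32mA,\,-1\Big)\quad\text{for all }y\in\mathbb R,\ z\in\mathcal T.\tag{14}$$

**Step 3: the trajectory.** We claim that, whatever the rule does, the run on $F$ satisfies

$$x^{(j)}=\big(Y(j/n),\,j/n\big).$$

This holds for $j=0$. Suppose it holds up to some index $j$ in epoch $s$. The $z$-coordinate of the reference point is then its date, so its gradient is given by (14).

We also have $v_s=(Ab_s,-1)$. For $s=0$ this follows from $h(0)=0$. For $s\ge1$ it follows by averaging (13) over the previous epoch, using (12). The direction at step $j$ is therefore $(Ab_s-Ah(j/n),-1)$. By (12), a step of size $1/n$ leads to the claimed point $x^{(j+1)}$.

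**Step 4: the trajectory stays in a strip.** Let $\ell(y,z)=\frac32mA\big(y-\frac12mAz\big)$ and $P=F-\ell$. For every integer $s\ne0$, the choice of $A$ gives

$$Y(s+1)-Y(s)=\frac12mA,\qquad1+A\int_s^{s+1}hY'=1+A^2\Big(q-\frac{m^2}2\Big)=\frac34m^2A^2 .$$

The first identity shows that $\ell$ is bounded on the curve $(Y(z),z)$. The second shows that $P$ is bounded on $\mathbb R^2$. Both bounds are absolute. Fix an absolute constant $R\ge1$ such that $|\ell|\le R$ on the curve and $|P|\le R/24$ everywhere.

**Step 5: extension to a PL function.** Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-R,R]$, vanishes outside $(-2R,2R)$, and satisfies $|\chi'|\le2/R$. Define

$$\psi(r)=\begin{cases}\frac12(r+2R+1)^2,&r\le-2R,\\ r+2R+\frac12,&|r|\le2R,\\ 4R+\frac12(r-2R+1)^2,&r\ge2R,\end{cases}\qquad\Phi=\psi(\ell)+\chi(\ell)P .$$

The function $\psi$ is $1$-smooth. Both $P$ and $\nabla P$ are bounded, and $\nabla P$ is $Ck$-Lipschitz. Hence $\Phi$ is $Ck$-smooth.

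We have $\partial_y\ell\ge\frac65A$ and $|\partial_yP|\le A$. On the strip $|\ell|\le2R$ it follows that

$$\partial_y\Phi=\big(1+\chi'(\ell)P\big)\partial_y\ell+\chi(\ell)\,\partial_yP\ge\frac{11}{12}\cdot\frac65A-A\ge\frac1{10}.$$

By monotonicity in $y$, the values of $\Phi$ on this strip lie between its boundary values $\frac12$ and $4R+\frac12$. Outside the strip,

$$0\le\Phi=\psi(\ell)\le\big(4R+\tfrac12\big)\psi'(\ell)^2\le\big(4R+\tfrac12\big)\|\nabla\Phi\|^2 .$$

Thus $\min\Phi=0$, attained where $\ell=-2R-1$, and $\Phi$ satisfies the PL condition with an absolute constant.

The smaller strip $|\ell|\le R$ is convex and contains the curve, so it contains all iterates and reference points. There $\nabla\Phi=\nabla F$, and Step 3 applies to $\Phi$ as well. On this strip $\|\nabla\Phi\|\ge\frac1{10}$ and $\Phi\ge\frac12$. Rescaling by (11) with $r^2=H\Delta/\Phi(0)$ completes the proof. ∎

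### C.2 Proof of Theorem 5

**Lemma 3.** *Let $f_i(x)=\mu x^2/2$, $x^{(0)}>0$ and $H\mu\le1/12$. If all reference points are convex combinations of the iterates computed so far, then $x^{(j)}\ge(1-3\gamma\mu)^jx^{(0)}$.*

*Proof.* We show by induction that $x^{(j+1)}\ge(1-3\gamma\mu)x^{(j)}>0$. Suppose this holds before step $j$. Since $(1-3\gamma\mu)^{2n}\ge1-6H\mu\ge\frac12$, each of the preceding $2n$ iterates is at most $2x^{(j)}$. Hence $v_s\le2\mu x^{(j)}$. The reference point is positive, so the direction is at most $3\mu x^{(j)}$. ∎

Let $C_0\ge1600$ be such that the function in Theorem 4 is $C_0k/H$-smooth. Note that $H\le2n/L$.

*Large steps: $H\ge C_0k/L$.* Then $n\ge800k$, and the function of Theorem 4 is $L$-smooth. On the convex hull of the trajectory,

$$\|\nabla f\|^2\ge c\Delta/H\ge cL\Delta/(2n).$$

This exceeds $\varepsilon^2$ when $T\ge Cn$, proving (a). The PL constant is at least $cL/(2n)$, which is at least $\mu$ when $L/\mu\ge Cn$. Since $f-f^*\ge c\Delta$ on the same set, (b) follows.

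*Small steps: $H<C_0k/L$.* Use Lemma 3 with $f(x^{(0)})=\Delta$. For (b), the condition $L/\mu\ge24n$ ensures $H\mu\le1/12$. Every convex combination of $x^{(0)},\dots,x^{(j)}$ has value at least $\Delta e^{-12\gamma\mu j}$, and $1/\gamma>nL/(C_0k)$.

For (a), take $\mu=2\varepsilon^2/\Delta$, so that $f'(x^{(0)})=2\varepsilon$. The lemma applies when $T\ge48n$. The derivative at every such convex combination exceeds $\varepsilon$ while $j<1/(6\gamma\mu)$, and $1/(6\gamma\mu)>nT/(12C_0k)$. ∎

### C.3 Proof of Proposition 1

We use the chain $l=\sum_{j=1}^dl_j$ of Carmon et al. (2020), also recalled by Medyakov et al. (2025). It has the following properties.

- We have $l(0)-\inf l\le12d$, and $\|\nabla l(x)\|\ge1$ whenever $x_d=0$.
- Each $l_j$ is $L_0$-smooth for an absolute constant $L_0$, and $l_1$ depends only on $x_1$.
- For $j\ge2$, $l_j$ depends only on $x_{j-1},x_j$, and $\nabla l_j(x)=0$ whenever $x_{j-1}=0$.

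Let $l_{\rm odd}$ and $l_{\rm even}$ be the sums over odd and even $j$. Each is $L_0$-smooth, since its terms involve disjoint coordinates.

Put $r=12L_0\varepsilon/\delta$. Let the first $\lfloor n/2\rfloor$ components equal $\frac{\delta r^2}{2L_0}l_{\rm odd}(x/r)$ and the next $\lfloor n/2\rfloor$ equal $\frac{\delta r^2}{2L_0}l_{\rm even}(x/r)$. Any remaining component is zero. All components are $\delta/2$-smooth, so Assumptions 1 and 3 hold.

Since $\lfloor n/2\rfloor/n\in[\frac13,\frac12]$, we have $\|\nabla f(x)\|\ge2\varepsilon$ whenever $x_d=0$. Also $f(0)-f^*\le\Delta$ for $d=\lfloor\delta\Delta/(432L_0\varepsilon^2)\rfloor$.

A pass through either group increases the largest nonzero coordinate index by at most one. Reaching coordinate $d$ therefore takes at least $d/2$ epochs. ∎

### C.4 Proof of Theorem 6

The window contains at least $|I|n-1$ steps, so each step is chosen with probability at most $1/(|I|n-1)$. With $k=n$, the rule is therefore $n/(|I|n-1)$-central. Part (a) follows from Theorem 1 with $\delta=0$.

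For (b), we use a fresh plane in each epoch. The gradient in that plane rotates during the window, which creates an error of random direction and known length. In the next epoch, a radial slope converts this error into ascent.

**Step 1: profiles.** Choose a closed interval $J\subset(0,1)$ with $|J|<1/4$ that contains $I$ in its interior. Put $\nu=2\pi/|J|$. There are smooth functions $p:\mathbb R\to\mathbb R^2$ and $g:\mathbb R\to[0,\frac23]$, compactly supported in $(0,1)$, such that

$$p(z)=(\cos\nu z,\sin\nu z)\ \text{ and }\ g(z)=\tfrac12\ \text{ on }J,\qquad\int p=0,\qquad\int g=\tfrac12,$$

$$\sigma:=\int g(1-g)-\int\|p\|^2>0 .$$

Indeed, the functions $\mathbf 1_J(z)(\cos\nu z,\sin\nu z)$ and $\frac12\mathbf 1_{(0,1)}$ satisfy the displayed conditions with $\sigma=\frac14-|J|$. Smooth them outside $J$, and restore their integrals by small bumps outside $J$. These changes can be arbitrarily small in $L^2$.

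For large $n$, the functions $\tilde p,\tilde g$ are supported in a fixed compact subset of $(0,1)$. On $I$ we have $\tilde g=\frac12$, and $\|\tilde p\|$ equals a constant $a$ that tends to $1$ as $n\to\infty$. Set $A=\sqrt{2/\sigma}$. For large $n$,

$$A^2a^2\int\tilde g\,(1-g)-A^2\int\langle\tilde p,p\rangle\ge1.\tag{15}$$

**Step 2: the function.** Put $Y(z)=-A\int_0^zp$ and $Q(z)=Aa\int_0^z(1-g)$. On the support of $\tilde g$, we have $Q\ge2r_0$ for some $r_0>0$ independent of $n$.

Let $\phi$ be smooth and supported in $[-r_0,r_0]$, with $\phi(0)=0$ and $\phi'(0)=1$. It acts on vectors coordinatewise. For $y\in\mathbb R^2$, define

$$F_1(y,z)=A\big\langle\tilde p(z),\phi(y-Y(z))\big\rangle+A\int_0^z\langle\tilde p,Y'\rangle,$$

$$F_2(y,z)=Aa\,\tilde g(z)\,\phi\big(\|y\|-Q(z)\big)+Aa\int_0^z\tilde g\,Q' .$$

The first term of $F_2$ vanishes near $y=0$, so both functions are smooth. Their gradients vanish for $z\notin(0,1)$. For $z\in[0,1]$ and every unit vector $w$,

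$$\nabla F_1(Y(z),z)=\big(A\tilde p(z),0\big),\qquad\nabla F_2(Q(z)w,z)=\big(Aa\,\tilde g(z)w,0\big).\tag{16}$$

For a horizon of $S$ epochs, let

$$F(y_0,\dots,y_{S-1},z)=-z+\sum_{s=0}^{S-1}\big[F_1(y_s,z-s)+F_2(y_s,z-s-1)\big].$$

Near any point, at most two terms of the sum are nonconstant. Hence $\nabla F$ is bounded and Lipschitz, with constants independent of $n$ and $S$.

**Step 3: the trajectories.** Start at $0$ with stepsize $1/n$. The following description holds by induction on the steps, using (12) and (16). The $z$-derivative equals $-1$ at every iterate, so $z=j/n$ at step $j$. The plane $y_s$ passes through four phases.

1. Before epoch $s$, all gradients in this plane vanish, and $y_s=0$.
2. During epoch $s$, the error $e_s$ has no component in this plane. Hence $y_s=Y(z-s)$, which returns to $0$ at the end of the epoch.
3. In this plane, the average gradient of epoch $s$ is $A\int p=0$. The gradient at any iterate in the window is $Aaw$ for some unit vector $w$. Thus $e_{s+1}$ has component $-Aaw$, and $y_s=Q(z-s-1)w$ during epoch $s+1$.
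4. In this plane, the average gradient of epoch $s+1$ and the gradient at every iterate in its window both equal $Aaw/2$. Thus $e_{s+2}$ has no component in this plane, and $y_s$ never moves again.

Along any such trajectory, the terms containing $\phi$ vanish. By (15), each plane with $s+2\le z$ contributes at least $1$ to $F$. At most two other planes contribute, each by a bounded amount. Hence $F\ge-C_1$ during the first $S$ epochs, where $C_1$ depends only on $I$.

**Step 4: truncation and scaling.** Let $\Phi=\psi\circ F$, where $\psi$ is smooth and nondecreasing, equals the identity on $[-C_1,\infty)$, and is constant on $(-\infty,-C_1-1]$. Since $\nabla F$ is bounded, $\Phi$ is $C_2$-smooth for some $C_2$ depending only on $I$. Also $\Phi(0)-\inf\Phi\le C$. The trajectories are unchanged, and $\|\nabla\Phi\|\ge1$ along them.

If $H\ge C_2/L$, take $S\ge T$ and rescale by (11) with $r^2=cH\Delta$. The resulting function satisfies Assumptions 1 and 2(a). Throughout the first $S$ epochs,

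$$\|\nabla f\|^2\ge c\Delta/H\ge cL\Delta/(2n)>\varepsilon^2 .$$

If $H<C_2/L$, the quadratic from Section C.2 requires $\Omega(nT)$ steps. ∎
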